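# On k-Anonymity and the Exact Cost of High Dimensionality for Independent Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

A data set is made k-anonymous by merging its records into groups of size at least k. The information lost in a group can be measured by the ratio of its diameter to that of the whole data set. Aggarwal showed that, for a fixed number of uniformly distributed records, this ratio tends to 1 as the dimensionality d grows. In this paper, we find the exact limit of the optimal loss when the number N of records and the anonymity level k = o(N) grow at arbitrary exponential rates, including zero and infinity. The level k may be constant or may tend to infinity. We assume that all attribute values are drawn independently from one nondegenerate distribution on [0,1], and we allow any $L_p$ distance with $1\le p<\infty$. We treat both the best single group and the best anonymization of the entire data set. The limits are given by optimization problems which do not involve d. For distributions without atoms, it follows that the loss tends to 1 if and only if ln N = o(d).

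## 1 Introduction

Organizations which release personal data must prevent individual records from being recognized. The k-anonymity model [20] and the condensation model [2] do so by hiding each record in a group of at least k records. The released data is useful only if the groups are much narrower than the data set. The main theorem of Aggarwal [1] states that this fails in high dimensionality: for a fixed number of uniformly distributed records, the expected ratio of the two Euclidean diameters tends to 1.

The cause is the concentration of distances [10]. Pestov [17] and Giannella [14] showed that concentration persists while N is subexponential in d, and the conclusion of [1] extends to this range in the same way. Giannella also showed that concentration within a factor $1+\epsilon$ fails once $N>(4(1+\epsilon))^d$. These results concern the distances from one query point. They do not give the loss for exponential N, and they do not describe the role of k. We study two quantities:

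- The loss $\mathcal L_{\min}$ of the *best single group*. This bounds the loss of every group that any method can form, which is the concern of [1].
- The loss $\mathcal L_{\rm avg}$ of the *best anonymization*, averaged over the records. Here the groups must be disjoint and must cover the data.

Theorem 1 gives the limit of each quantity for independent attributes with a common nondegenerate distribution F on [0,1]. For example, let $k\to\infty$ with $k=o(N)$, $k=e^{(\beta+o(1))d}$ and $N=e^{(\alpha+o(1))d}$. Then, for the $L_p$ distance,

$$\mathcal L_{\rm avg}^{\,p}\ \longrightarrow\ \frac{\displaystyle\inf_{I(X;W)\le\alpha-\beta}\ \ \sup_{I(X;Y|W)\le\beta}E|X-Y|^p}{\displaystyle\sup_{D(P\|F^2)\le2\alpha}E_P|X-Y|^p}.$$

In the numerator, X has distribution F, the variable W takes finitely many values, and X and Y have the same distribution given W. To our knowledge, these limits have not been determined before.

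The main difficulty is the lower bound for exponentially large k, since a group may be selected from the data in an arbitrary way. Several related problems have been studied. The largest sets of a given diameter are known in Hamming spaces [5] and in most Manhattan lattices [4]. The least *average* distance in a set of a given size is known asymptotically [3], and our formula at $\beta=0$ is of that kind. Yu [23, 24] obtained exponents for isoperimetric problems and for pairs of sets in product spaces. Bounds on the cliques formed by random points on a sphere appear in [7, 12].

Our problem requires a sharp count of the distant pairs inside one arbitrary set, without rotational symmetry. The new tool is Lemma 7. It shows that a set of words which is closed under sorting swaps contains a full product of type classes of almost the same exponential size. The inherently typical subset lemma of [6] has a similar purpose, but it does not give a product. The other tools are classical, and we credit them where they are used.

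The rest of the paper has three sections. Section 2 sets up the model and proves the main theorem. Section 3 evaluates the limits for binary data and bounds them for uniform data. Section 4 gives the conclusions.

## 2 The Privacy Model

We fix $p\in[1,\infty)$ and a distribution F on [0,1] which is not a point mass. The database $\mathcal D$ consists of N independent records drawn from $\mu=F^d$. Records with equal values are counted separately. Table 1 lists the notation.

| Notation | Definition |
|---|---|
| $M(S)$ | Largest $L_p$ distance between two records of S |
| $\rho(x,y)$ | $d^{-1}\sum_i\lvert x_i-y_i\rvert^p$ |
| $\rho(S)$ | $M(S)^p/d$, the largest value of $\rho$ on S |
| $H$, $I$, $D(\cdot\Vert\cdot)$ | Entropy, mutual information and divergence, in nats |
| $c(P)$ | Average of $E\lvert X_i-X_j\rvert^p$ over $i<j$, for a vector X with distribution P |
| whp | With probability tending to 1 as $d\to\infty$ |

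Table 1: Notation

**Definition 1** *The loss of a group S is $\mathcal L(S)=M(S)/M(\mathcal D)$, as in [1], with $0/0=1$. A k-anonymization is a partition of $\mathcal D$ into groups of size at least k. We put*

$$\mathcal L_{\min}=\min_{|S|\ge k}\mathcal L(S),\qquad \mathcal L_{\rm avg}=\min_{k\text{-anonymizations}}\ \frac1N\sum_S|S|\,\mathcal L(S).$$

We let d tend to infinity through any sequence of integers. We assume that k is constant or tends to infinity, and that

$$2\le k=o(N),\qquad \frac{\ln(N/k)}d\to R\in[0,\infty],\qquad \frac{\ln k}d\to\beta\in[0,\infty].\tag1$$

We write $\alpha=R+\beta$. Every sequence with $2\le k=o(N)$ has a subsequence of this kind.

Next, we define the constants which appear in the limits. Every divergence in a constraint is required to be finite, even when the stated bound is $\infty$.

**Definition 2** *With P ranging over distributions on $[0,1]^2$ in the first line, and on $[0,1]^k$ in the others, let*

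$$\begin{aligned}U(\alpha)&=\sup\{c(P):D(P\|F^2)\le2\alpha\},\\ G_k^{\min}(\alpha)&=\inf\{c(P):D(P\|F^k)\le k\alpha\},\\ G_k^{\rm avg}(\alpha)&=\inf\{c(P):D(P\|F^k)\le(k-1)\alpha,\ \text{all $k$ marginals equal }F\}.\end{aligned}$$

**Definition 3** *A mixture $\mathbf P$ is a finite list of distributions $P_w$ on [0,1], with positive weights $\lambda_w$ of sum 1. Its mean is $\sum_w\lambda_wP_w$, and its rate is $J(\mathbf P)=\sum_w\lambda_wD(P_w\|F)$. Let*

$$\Phi(\mathbf P,\beta)=\sup\Big\{\sum_w\lambda_wc(Q_w):\ \sum_w\lambda_wD(Q_w\|P_w^2)\le\beta\Big\},$$

*where each $Q_w$ is a distribution on $[0,1]^2$ with both marginals equal to $P_w$. Let*

$$\begin{aligned}G^{\min}(R,\beta)&=\inf\{\Phi(\mathbf P,\beta):J(\mathbf P)\le R\},\\ G^{\rm avg}(R,\beta)&=\inf\{\Phi(\mathbf P,\beta):J(\mathbf P)\le R,\ \mathbf P\text{ has mean }F\}.\end{aligned}$$

We treat the *min version* and the *avg version* together, and omit the superscript when a statement applies to both. The symbol G stands for $G_k(\alpha)$ if k is constant, and for $G(R,\beta)$ if $k\to\infty$. A distribution or mixture is *admissible* if it satisfies the relevant constraints. We first reduce the problem to attributes with finitely many values.

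**Lemma 1** *Round all attribute values down to multiples of $\tau>0$, and replace F by the rounded distribution. Then $\rho(S)^{1/p}$, $U(\alpha)^{1/p}$ and $G^{1/p}$ each change by at most $\tau$.*

**Proof:** Rounding changes $|x-y|$ by at most $\tau$. By Minkowski's inequality, it changes every p-th power mean of such differences by at most $\tau$. This settles $\rho(S)$.

Rounding does not increase divergences. Conversely, given a distribution V, we may *refine* a rounded variable by sampling from V conditioned on its rounding cell, independently for each variable. This turns the rounded version of V back into V, and it does not increase divergences either.

Taking $V=F$ shows that the admissible objects of the rounded problem are exactly the roundings of the admissible objects of the original problem. This settles U and $G_k$. Taking $V=P_w$ gives the same correspondence for the couplings $Q_w$. Thus rounding a mixture changes $\Phi^{1/p}$ by at most $\tau$, which settles $G(R,\beta)$. ∎

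**From here until Theorem 1, we assume that $\alpha>0$ and that F has finite support $\Sigma=\{a_1<\dots<a_q\}$.** Records are then words in $\Sigma^d$.

We use the method of types [11, Chapter 2]. The *type* of a word is its empirical distribution, and the *joint type* of several words is the empirical distribution of their columns. For a fixed alphabet and a length $n\le d$, there are $d^{O(1)}$ types, and $\exp(nH(T)+O(\ln d))$ words have type T.

A *block class* B is obtained by dividing the coordinates into blocks and prescribing the type on each block. These types, weighted by the relative block lengths, form a mixture $\mathbf P_B$. The measure $\mu$ is uniform on B. If the number of blocks is bounded, counting gives

$$\mu(B)=\exp(-dJ(\mathbf P_B)+O(\ln d)).\tag2$$

Similarly, let $Q_w$ be joint types for the blocks, with both marginals $P_w$. Two independent uniform words of B have these joint types with probability

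$$\exp\Big(-d\sum_w\lambda_wD(Q_w\|P_w^2)+O(\ln d)\Big).\tag3$$

A word is *typical* if its type is within $d^{-1/3}$ of F in $\ell_1$ distance. Whp only o(N) records are atypical. We let $\Omega$ be all of $\Sigma^d$ in the min version, and the set of typical words in the avg version.

For a fixed $\delta\ge0$, a group is *narrow* if it has at least k records and $\rho(S)\le\delta$. We use the following terms.

- In the min version, $\delta$ is *excluded* if whp there is no narrow group. It is *achieved* if whp there is one.
- In the avg version, $\delta$ is *excluded* if whp every k-anonymization has only o(N) records in narrow groups. It is *achieved* if whp some k-anonymization has all but o(N) records in narrow groups.

We will show that every $\delta<G$ is excluded and every $\delta>G$ is achieved. We begin with some continuity properties.

**Lemma 2** *(a) The function $\Phi(\mathbf P,\cdot)$ is concave, nondecreasing, and constant on $[\ln q,\infty]$. Also, $\Phi(\mathbf P,\beta+t)\le\Phi(\mathbf P,\beta)+\sqrt t$.*

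*(b) Let $R<\infty$ and $\delta<G(R,\beta)$. There is an $\eta>0$ such that $\Phi(\mathbf P,\beta)>\delta$ whenever $J(\mathbf P)\le R+\eta$ and, in the avg version, the mean of $\mathbf P$ is within $\eta$ of F.*

*(c) Let $R>0$ and $\delta>G(R,\beta)$. Some admissible mixture has $J(\mathbf P)<R$ and $\Phi(\mathbf P,\beta)<\delta$.*

**Proof:** (a) Divergence is convex, and $D(Q_w\|P_w^2)$ is a mutual information, so it is at most $\ln q$. Pinsker's inequality gives the last claim for $\beta=0$. Concavity extends it to all $\beta$.

For the other parts, suppose that we add a component of weight t and scale the old weights by $1-t$. By concavity, the new value of $\Phi$ is at most

$$(1-t)\,\Phi(\mathbf P,\beta/(1-t))+t\le\Phi(\mathbf P,\beta)+t.\tag4$$

Adding F with a small weight proves (c).

To prove (b) for $R>0$, take $t=\sqrt\eta$. In the min version, add the component F. In the avg version, add $F+(1-t)(F-\bar P)/t$, where $\bar P$ is the old mean. For small $\eta$ this is a distribution within t of F, and the new mean is F. In both versions the new rate is at most $(1-t)(R+t^2)+o(t)\le R$. Hence (4) gives $\Phi(\mathbf P,\beta)\ge G(R,\beta)-t>\delta$ for small $\eta$.

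For $R=0$, let $\tau_w$ be the total variation distance from $P_w$ to F. Pinsker's inequality gives $\sum_w\lambda_w\tau_w\le\sqrt\eta$. Some random map sends F to $P_w$ and changes its input with probability $\tau_w$. Apply it independently to both coordinates of a coupling of F with itself. This does not increase the mutual information, and it changes c by at most $2\tau_w$. The mixture with weights $\lambda_w$ and all components F is admissible, so $\Phi(\mathbf P,\beta)\ge G(0,\beta)-2\sqrt\eta$. ∎

We first analyze the case of a constant anonymity level.

**Lemma 3** *If k is constant, every $\delta<G_k(\alpha)$ is excluded.*

**Proof:** Taking all k variables equal shows that $G_k(\infty)=0$, so we may assume $\alpha<\infty$. The joint type T of a narrow group of k records has $c(T)\le\delta$. A given k-tuple of records has joint type T with probability $\exp(-dD(T\|F^k)+O(\ln d))$.

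In the min version, compactness gives an $\eta>0$ such that $c(T)\le\delta$ implies $D(T\|F^k)\ge k\alpha+\eta$. There are at most $N^k$ tuples, so the expected number of narrow k-sets is o(1).

In the avg version, compactness gives $D(T\|F^k)\ge(k-1)\alpha+\eta$ for large d, provided that the k records are typical. So whp there are o(N) narrow k-sets of typical records. Split the narrow groups of any k-anonymization into pieces of sizes between k and $2k-1$. Each piece contains an atypical record or one of these k-sets. Hence there are o(N) pieces. ∎

Averaging P over the permutations of its k variables preserves $c(P)$ and admissibility. We may therefore restrict attention to exchangeable P.

**Observation 1** *Let $(X_1,\dots,X_k)$ be exchangeable. Let $D_j$ be the divergence of the distribution of $(X_1,\dots,X_j)$ from $F^j$, with $D_0=0$. Let $\mathbf P_j$ be the mixture of the conditional distributions of $X_{j+1}$ given $X_1,\dots,X_j$. By the chain rule and exchangeability,*

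$$J_j:=J(\mathbf P_j)=D_{j+1}-D_j,\qquad J_{j+1}-J_j=I(X_{j+1};X_{j+2}\mid X_1,\dots,X_j)\ge0.$$

*In particular, $D_j$ is convex in j.*

We also need the theorem of Pippenger and Spencer [18], in the maximum degree form which is contained in [15]. *For every k and $\epsilon>0$, there is a $\gamma>0$ such that the following holds for large $\Delta$. If a k-uniform hypergraph has all degrees at most $\Delta$, and any two vertices lie in at most $\gamma\Delta$ common edges, then its edges can be split into at most $(1+\epsilon)\Delta$ matchings.*

**Lemma 4** *If k is constant, every $\delta>G_k(\alpha)$ is achieved.*

**Proof:** Choose an exchangeable admissible P with $c(P)<\delta$. By mixing in a little of $F^k$, we make its divergence constraint strict. Any k records of joint type $P+o(1)$ have all their pairwise values of $\rho$ equal to $c(P)+o(1)$, so they form a narrow group.

Consider k lists of n words, drawn independently from a distribution which is invariant under permutations of the coordinates. Fix a joint type T. An *edge* is a choice of one entry from each list with joint type T. For $K\subseteq\{1,\dots,k\}$, let $\pi_K$ be the probability that given entries of the lists in K have the corresponding marginal joint type. Put $\pi_\emptyset=1$ and $\pi=\pi_{\{1,\dots,k\}}$.

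Permutations of the coordinates act transitively on the tuples of a given joint type. So, given any such words in the lists of K, the conditional probability of an edge is $\pi/\pi_K$. The expected number of ordered pairs of edges which share their entries in exactly the lists of K is therefore at most

$$n^{2k-|K|}\pi^2/\pi_K.\tag5$$

*The min version.* Use $n=\lfloor N/k\rfloor$ records in each list, and take $T=P+O(1/d)$. Then $\pi_K=\exp(-d(D_{|K|}+o(1)))$. Observation 1 gives $D_j\le jD_k/k<j\alpha$ for $j\ge1$. Thus $n^{|K|}\pi_K\to\infty$ for nonempty K. By (5), the number Z of edges satisfies $EZ^2\le(1+o(1))(EZ)^2$. Hence whp there is an edge.

*The avg version.* Condition on the type of every record. Set aside the atypical records, and the records whose type occurs fewer than $N/(d+1)^{q+1}$ times. Whp these are o(N) records.

The records of a remaining type $T_0$ are independent and uniform among the words of that type. Split them into k lists of a common length $n\ge Nd^{-O(1)}$, setting aside fewer than k records. There is a joint type $T=P+o(1)$ with all marginals equal to $T_0$. To obtain it, take k words of joint type $P+O(1/d)$ and correct $O(d^{2/3})$ letters in each. All estimates below are uniform in $T_0$.

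Now $\pi_K=1$ for $|K|=1$, and $\pi_K=\exp(-d(D_{|K|}+o(1)))$ in general. Since $D_1=0$, convexity gives $D_j\le(j-1)D_k/(k-1)<(j-1)\alpha$ for $j\ge2$. Thus

$$n^{|K|-1}\pi_K\to\infty\qquad(|K|\ge2).\tag6$$

Each vertex has expected degree $\Delta=n^{k-1}\pi\to\infty$. By (5) and (6), the variance of its degree is $o(\Delta^2)$. Likewise, the expected number of ordered pairs of edges, equal or not, which share at least two vertices is $o(n\Delta^2)$.

Fix $\epsilon>0$ and the corresponding $\gamma$. Delete every edge which contains a vertex of degree above $(1+\epsilon)\Delta$, or a pair of vertices lying in more than $\gamma\Delta$ edges. By the two estimates, the expected number of deleted edges is $o(n\Delta)$, out of an expected total of $n\Delta$. The Pippenger–Spencer theorem gives a matching of expected size at least $(1-o(1))n/(1+\epsilon)^2$.

Since $\epsilon$ is arbitrary, a largest matching misses o(n) vertices in expectation. Summing over $T_0$ and using Markov's inequality, we cover all but o(N) records by disjoint narrow groups whp. We add the other records to one of the groups. ∎

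**Corollary 1** *$\rho(\mathcal D)\to U(\alpha)$ in probability.*

**Proof:** Apply the min version of the last proof with $k=2$ and with $c(P)$ close to $U(\alpha)$. Whp it gives two records with $\rho=c(P)+o(1)$. Conversely, let $\alpha<\infty$ and $\epsilon>0$. By compactness, the joint types with $c(T)\ge U(\alpha)+\epsilon$ have $D(T\|F^2)\ge2\alpha+\eta$ for some $\eta>0$. By a union bound, whp none of them occurs. If $\alpha=\infty$, every joint type has $c(T)\le U(\alpha)$. ∎

Next, we let k grow. For subexponential growth, the lower bound follows from the constant case by a conditioning argument of the kind used in [19].

**Lemma 5** *If $k\to\infty$ and $\beta=0$, every $\delta<G(R,0)$ is excluded.*

**Proof:** A mixture of point masses shows that $G(\infty,\beta)=0$ for all $\beta$. So assume $\alpha=R<\infty$. By Lemma 3, it suffices to find a constant $\ell$ with $G_\ell(\alpha)>\delta$, since eventually $k\ge\ell$.

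Let P be exchangeable and admissible for $G_\ell(\alpha)$, and put $s=\lfloor\sqrt\ell\rfloor$. The numbers $J_0\le\dots\le J_{\ell-1}$ are nonnegative and have sum at most $\ell\alpha$. Hence $J_s\le\ell\alpha/(\ell-s)$, and some $j<s$ has $J_{j+1}-J_j\le J_s/s$. By Observation 1 and Pinsker's inequality,

$$c(P)=E|X_{j+1}-X_{j+2}|^p\ge\Phi(\mathbf P_j,0)-\sqrt{J_s/s}.$$

As $\ell\to\infty$, the rate of $\mathbf P_j$ is at most $\alpha+o(1)$. In the avg version its mean is F. Lemma 2(b) now gives $\liminf_\ell G_\ell(\alpha)\ge G(R,0)$. ∎

For exponential k, we must count the distant pairs in an arbitrary set $A\subseteq\Sigma^d$. Call two words *far* if $\rho(x,y)>\delta$, and put

$$e_\delta(A)=(\mu\times\mu)\{(x,y)\in A\times A:\rho(x,y)>\delta\}.$$

Call A *shifted* if, whenever $x\in A$, $i<j$ and $x_i>x_j$, the word obtained by exchanging $x_i$ and $x_j$ is also in A. The next lemma is the shifting method of [13], in the form of a two-point rearrangement [9].

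**Lemma 6** *For every $A\subseteq\Omega$, there is a shifted $A^*\subseteq\Omega$ with $\mu(A^*)=\mu(A)$ and $e_\delta(A^*)\le e_\delta(A)$.*

**Proof:** Fix $i<j$, and let $\tilde x$ be x with these two coordinates exchanged. Replace each $x\in A$ with $x_i>x_j$ and $\tilde x\notin A$ by $\tilde x$. This preserves types and measure.

Consider the contribution to $e_\delta$ of two orbits $\{x,\tilde x\}$ and $\{y,\tilde y\}$, where $x_i\le x_j$ and $y_i\le y_j$. The exchange preserves $\rho$ and $\mu$. So the contribution is unchanged if A misses one of the orbits or contains one of them entirely. Otherwise A has one word from each orbit, and after the replacement these words are x and y. The convexity of $|\cdot|^p$ gives

$$|x_i-y_i|^p+|x_j-y_j|^p\le|x_i-y_j|^p+|x_j-y_i|^p.$$

Thus $(x,y)$ is a closest pair from the two orbits, and the contribution does not increase.

Every replacement increases $\sum_{x\in A}\sum_i i\,x_i$. Repeating the operation for all pairs $i<j$ therefore ends with a shifted set. ∎

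The following lemma is the key step. Its proof starts from one word of A and delays each letter by a number of blocks equal to the rank of that letter. After this, the letters inside each block can be permuted freely without leaving A.

**Lemma 7** *For every $\epsilon>0$, there are $m_0$ and $d_0$ with the following property. For $d\ge d_0$, every nonempty shifted $A\subseteq\Sigma^d$ contains a block class B with at most $m_0$ blocks and $\mu(B)\ge e^{-4\epsilon d}\mu(A)$.*

**Proof:** For $u\in[0,\infty)^q$, let $h(u)=\|u\|_1\ln\|u\|_1-\sum_ru(r)\ln u(r)$. This function is continuous and homogeneous of degree one. A block class with a bounded number of blocks and with letter count vectors $n_b$ has $\exp(\sum_bh(n_b)+O(\ln d))$ words. By uniform continuity, there is a C such that

$$|h(u)-h(v)|\le\epsilon+C\|u-v\|_1\qquad(u,v\in[0,2]^q).\tag7$$

Fix an integer $K\ge q$ with $4Cq\sqrt{q/K}\le\epsilon$.

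*Choice of a word.* For $0\le j\le K$, let $\Pi_j$ divide the coordinates into $K^j$ intervals, with endpoints $\lfloor bd/K^j\rfloor$. These partitions are nested. There are $d^{O(1)}$ block classes on $\Pi_K$, so some $x\in A$ lies in one of measure at least $d^{-O(1)}\mu(A)$. The class $B_j$ of x on $\Pi_j$ contains that class. Hence $\mu(B_j)\ge d^{-O(1)}\mu(A)$ for every j.

*Choice of a scale.* We use an energy increment, as in the regularity lemma for words [8]. For a uniformly random coordinate, let $g_j$ be the type of x on the interval of $\Pi_j$ which contains it. Then $g_0,\dots,g_K$ is a martingale in the Euclidean unit ball, so $\sum_jE\|g_j-g_{j-1}\|_2^2\le1$. Thus some $j\ge1$ has $E\|g_j-g_{j-1}\|_1\le\sqrt{q/K}$.

Put $m=K^j$. Let $n_b(r)$ count the letter $a_r$ in the b-th interval of x, and let $n_b=0$ for $b\notin\{1,\dots,m\}$. Put $u_b=(m/d)n_b$. For $1\le b\le m$, this vector is within o(1) of the type on interval b. For large d we have

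$$V:=\sum_{b\in\mathbb Z}\|u_b-u_{b-1}\|_1\le2m\sqrt{q/K}+2m/K+o(1)\le4m\sqrt{q/K}.$$

The first term accounts for neighbors inside one interval of $\Pi_{j-1}$, which we compare through the type on that interval. The second term accounts for the other $m/K-1$ pairs of neighbors and for the two ends.

*The class B.* Let B have $m+q\le K^K+q$ consecutive blocks, where block b contains

$$n'_b(r)=n_{b-r}(r)$$

copies of $a_r$. Empty blocks are ignored. With $u'_b=(m/d)n'_b$, the triangle inequality gives $\sum_b\|u'_b-u_b\|_1\le qV$. By (7),

$$\ln|B|-\ln|B_j|\ge-\frac dm\big((m+q)\epsilon+CqV\big)-O(\ln d)\ge-3\epsilon d-O(\ln d).$$

All words of B and $B_j$ have the same letter counts, and hence the same probability. Thus $\mu(B)\ge e^{-4\epsilon d}\mu(A)$ for large d.

*The inclusion $B\subseteq A$.* Let $y\in B$. In both x and y, give the s-th occurrence of $a_r$ the label $(r,s)$. If this label lies in interval b of x, then it lies in block $b+r$ of y.

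Suppose that $r>r'$ and that $(r,s)$ precedes $(r',s')$ in y. Their intervals b and $b'$ in x satisfy $b+r\le b'+r'$, so $b<b'$. Thus $(r,s)$ precedes $(r',s')$ in x as well. Labels of the same letter also have the same order in both words. Consequently, whenever x and y order two labels differently, the larger letter comes first in x.

Bubble sort turns x into y by adjacent exchanges. It exchanges each such pair once, and it exchanges no other pair. Every exchange therefore moves a smaller letter in front of a larger one. Since A is shifted, $y\in A$. ∎

**Corollary 2** *Let $R<\infty$, $\beta>0$ and $\delta<G(R,\beta)$. There are $\eta>0$ and $\beta_1\in(0,\beta)$ such that, for large d, every $A\subseteq\Omega$ with $\mu(A)\ge e^{-(R+\eta)d}$ satisfies $e_\delta(A)\ge e^{-\beta_1d}\mu(A)^2$.*

**Proof:** Fix $\delta'$ strictly between $\delta$ and $G(R,\beta)$. By Lemma 2(a) and (b), there are $\eta>0$ and $\beta_0\in[0,\beta)$ such that $\Phi(\mathbf P,\beta_0)>\delta'$ for all mixtures of rate at most $R+2\eta$. In the avg version we also require the mean to be within $\eta$ of F. Choose $\beta_1\in(\beta_0,\beta)$, and choose $\epsilon>0$ with $4\epsilon<\eta$ and $\beta_0+8\epsilon<\beta_1$.

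Let $B\subseteq A^*$ be given by Lemmas 6 and 7. By (2), $J(\mathbf P_B)\le R+2\eta$ for large d. The mean of $\mathbf P_B$ is the type of a word of $\Omega$. Hence $\Phi(\mathbf P_B,\beta_0)>\delta'$.

Take couplings $Q_w$ which witness this inequality. A nonnegative matrix with integer row and column sums can be rounded to an integer matrix with the same sums, changing each entry by less than 1. We may thus replace each $Q_w$ by a joint type with the same marginals. This changes the weighted sums of costs and of mutual informations by o(1), uniformly in B. By (3),

$$e_\delta(A)\ge e_\delta(A^*)\ge e_\delta(B)\ge e^{-(\beta_0+o(1))d}\mu(B)^2\ge e^{-\beta_1d}\mu(A)^2.\qquad∎$$

We pass from fixed sets to groups selected from the data by the container method of Kleitman and Winston [16].

**Lemma 8** *If $\beta>0$, every $\delta<G(R,\beta)$ is excluded.*

**Proof:** As in Lemma 5, we may assume $R<\infty$. Take $\eta$ and $\beta_1$ from Corollary 2, and put $\theta=e^{-\beta_1d}/4$. Let $S\subseteq\Omega$ contain no far pair. We start from $A=\Omega$, and repeat the following step while $\mu(A)\ge2e^{-(R+\eta)d}$.

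Let $A'$ consist of those $x\in A$ for which the words of A far from x have measure less than $\theta\mu(A)$. Then $\mu(A')\le\mu(A)/2$. Otherwise we would have $e_\delta(A')\le\theta\mu(A)\mu(A')\le2\theta\mu(A')^2$, contrary to Corollary 2. If $S\subseteq A'$, replace A by $A'$. If not, choose $x\in S\setminus A'$ and remove from A all words far from x.

Each step keeps $S\subseteq A$ and multiplies $\mu(A)$ by at most $1-\theta$. So there are $O(d/\theta)$ steps. Given A, a step has at most $q^d+1$ possible outcomes. Hence the final set belongs to a family which does not depend on S or on the data, and which has

$$\exp(O(d^2e^{\beta_1d}))=e^{o(k)}$$

members. A given member contains k or more records with probability at most

$$\binom Nk\big(2e^{-(R+\eta)d}\big)^k\le\Big(\frac{2eN}k\,e^{-(R+\eta)d}\Big)^k\le e^{-k}$$

for large d. Thus whp every k records in $\Omega$ include a far pair. This proves the min version.

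For the avg version, apply this conclusion with $\lceil k/2\rceil$ in place of k, which does not change R or $\beta$. Whp at least half the records of every narrow group are then atypical. Disjoint narrow groups therefore hold o(N) records. ∎

It remains to construct large groups. We combine the type covering argument of rate-distortion theory with the expurgation argument of coding theory; see [11] for both.

**Lemma 9** *If $k\to\infty$, every $\delta>G(R,\beta)$ is achieved.*

**Proof:** If $R>0$, take $\mathbf P$ from Lemma 2(c). If $R=0$, let $\mathbf P$ have the single component F. This choice is optimal, since all components of an admissible mixture then equal F and can be given the same coupling. In both cases $\Phi(\mathbf P,\beta)<\delta$. Write $J=J(\mathbf P)$.

Fix blocks of lengths $\lambda_wd+O(1)$. Let A consist of the words whose type on each block w is within $d^{-1/4}$ of $P_w$. By (2), $\mu(A)=e^{-(J+o(1))d}$. If $R=0$, then $\mu(A)\to1$. We claim that, for some $\zeta>0$ and all large d,

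$$k\,e_\delta(A)\le e^{-\zeta d}\mu(A)^2.\tag8$$

If $\beta<\infty$, use Lemma 2(a) to choose $\beta_2>\beta$ with $\Phi(\mathbf P,\beta_2)<\delta$. For large d, the block joint types of every far pair in A satisfy $\sum_w\lambda_wD(Q_w\|F^2)\ge2J+\beta_2$. Otherwise a subsequential limit would have marginals $P_w$, cost at least $\delta$, and

$$\sum_w\lambda_wD(Q_w\|P_w^2)=\sum_w\lambda_wD(Q_w\|F^2)-2J\le\beta_2,$$

which is impossible. Summing over joint types gives $e_\delta(A)\le e^{-(2J+\beta_2-o(1))d}$, and (8) follows. If $\beta=\infty$, the same limit argument shows that A has no far pair for large d.

By a *cell* we mean a fixed subset C of a copy of A with permuted coordinates, such that $\mu(C)\ge e^{-\zeta d/4}\mu(A)$. Given which records fall in C, they are independent samples of $\mu$ conditioned on C. Cut them, in order of their indices, into batches of size 2k, and set aside an incomplete last batch. Remove every record which is far from another record in its batch. By (8), a record is removed with probability at most

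$$2k\,e_\delta(A)/\mu(C)^2\le2e^{-\zeta d/2}.$$

A batch with at least k survivors gives a narrow group. Setting aside the other batches at most doubles the number of removed records.

If $R=0$, or in the min version, use the single cell A. Since $N\mu(A)/k\to\infty$, whp the first batch exists and gives a narrow group. If $R=0$, whp all but o(N) records end up in narrow groups.

Now consider the avg version with $R>0$. Since $\mathbf P$ has mean F, every typical word x has a rearrangement in A. To obtain one, start with block types $P_w+O(1/d)$ and correct $O(d^{2/3})$ letters. The block class of this rearrangement lies in A and has measure $e^{-(J+o(1))d}$. So a uniformly permuted copy of A contains x with probability at least $e^{-(J+o(1))d}$, uniformly in x. By a union bound over at most $q^d$ words, some $s=e^{(J+o(1))d}$ copies cover all typical words.

Assign each word to the first copy which contains it. The resulting sets of measure below $1/(ds)$ have total measure at most $1/d$, and the others are cells for large d. The incomplete batches hold at most $2ks$ records, which is o(N) because $J<R$. Again, whp all but o(N) records end up in narrow groups.

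In the avg version we finally add the remaining records to one group. That group had at most $2k=o(N)$ records. ∎

We can now state the main result for a general distribution F.

**Theorem 1** *Let $1\le p<\infty$, and let F be a distribution on [0,1] which is not a point mass. Let the N records be drawn independently from $F^d$. Assume (1), and put $\alpha=R+\beta$. Then, for $*\in\{\min,{\rm avg}\}$,*

$$\mathcal L_*\ \longrightarrow\ \begin{cases}\big(G_k^{*}(\alpha)/U(\alpha)\big)^{1/p}&\text{if $k$ is constant},\\[3pt] \big(G^{*}(R,\beta)/U(\alpha)\big)^{1/p}&\text{if }k\to\infty,\end{cases}$$

*in probability and in expectation. If $\ln N=o(d)$, both losses tend to 1 for all $2\le k\le N$.*

**Proof:** Suppose that $\ln N=o(d)$. By Hoeffding's inequality and a union bound, whp all pairs of records have $\rho=c(F^2)+o(1)$. Since $c(F^2)>0$, both losses tend to 1. This agrees with the formula, since $G=U(0)=c(F^2)$ when $\alpha=0$.

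Let $\alpha>0$, and suppose first that F has finite support. By Lemmas 3, 5 and 8, every $\delta<G$ is excluded. By Lemmas 4 and 9, every $\delta>G$ is achieved. Since $0\le\rho\le1$, the optimal value of $\rho(S)^{1/p}$, or of its average over the records, tends to $G^{1/p}$ in probability. By Corollary 1, $\rho(\mathcal D)^{1/p}\to U(\alpha)^{1/p}$.

Letting $\tau\to0$ in Lemma 1 extends both statements to general F. We divide, using $U(\alpha)\ge c(F^2)>0$. The losses lie in [0,1], so their expectations converge as well. ∎

The theorem of [1] corresponds to constant N, uniform F and $p=2$. We can now say exactly how far its conclusion extends.

**Corollary 3** *Let F have no atoms, and let $2\le k=o(N)$. In either version, $E[\mathcal L_*]\to1$ if and only if $\ln N=o(d)$.*

**Proof:** One direction is part of Theorem 1. For the other, pass to a subsequence on which the theorem applies with $\alpha>0$. We must show that $G<U(\alpha)$. Let $\mathbf F$ be the mixture with the single component F. Then $G\le\Phi(\mathbf F,\beta)$; for constant k this follows by taking $P=F^k$.

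Let $\omega$ be the p-th power of the diameter of the support of F, and let $E_t=\{(x,y):|x-y|^p>\omega-t\}$. Conditioning $F^2$ on $E_t$ shows that $U(a)\to\omega=U(\infty)$ as $a\to\infty$. Since F has no atoms, $Q(E_t)\to0$ as $t\to0$, uniformly over all Q with both marginals F. Hence $\Phi(\mathbf F,\beta)<\omega$, which settles the case $\alpha=\infty$.

For finite a, the constraint $D(P\|F^2)\le2a$ implies $P(E_t)\le(2a+\ln2)/\ln(1/F^2(E_t))$. This is at most 1/2 for small t, so $U(a)<\omega$. A concave nondecreasing function which never reaches its supremum is strictly increasing. Therefore $G\le\Phi(\mathbf F,\beta)\le U(\alpha/2)<U(\alpha)$ for finite $\alpha$. ∎

## 3 Numerical Analysis

In this section, we examine the limits for particular kinds of data. The numbers below are evaluations of Theorem 1 and do not come from simulations.

For $p=2$ we have $\Phi(\mathbf P,0)=2\sum_w\lambda_w\mathrm{Var}(P_w)$. Thus $G^{\rm avg}(\alpha,0)$ is twice Shannon's distortion-rate function of F at rate $\alpha$. In particular, all anonymity levels which tend to infinity subexponentially have the same limiting loss.

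Next, we consider market basket data in which each item is bought independently with probability 1/2. Let $H(s)$ be the binary entropy, and define $s(a)\in[0,1/2]$ by $H(s(a))=\max(\ln2-a,0)$. For $0\le t\le s\le1/2$, put $I(s,t)=2H(s)-H(1-s-t,\,t,\,t,\,s-t)$.

**Lemma 10** *Let F be uniform on $\{0,1\}$. Then $U(\alpha)=1-s(2\alpha)$, $G_2^{\min}(\alpha)=s(2\alpha)$ and $G_2^{\rm avg}(\alpha)=s(\alpha)$. In both versions $G(R,\beta)=2t$, where t is the largest number in $[0,s(R)]$ with $I(s(R),t)\le\beta$.*

**Proof:** Here $c(P)=P(X\ne Y)$. Data processing gives $D(P\|F^2)\ge\ln2-H(c(P))$, with equality if P is invariant under flipping both bits. This proves the first three formulas.

The equal mixture of the Bernoulli distributions with parameters $s(R)$ and $1-s(R)$ is admissible. By symmetry and concavity it has $\Phi=2t$. For the lower bound, we may assume that $\beta$ is finite, by Lemma 2(a). For $\kappa>1$, put $f_\kappa(s)=\max_t\,(2t\ln\kappa-I(s,t))$. Let $s_w$ be the smaller of the two probabilities of $P_w$. By Lemma 2(a) and Lagrange duality,

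$$\Phi(\mathbf P,\beta)=\inf_{\kappa>1}\frac{\beta+\sum_w\lambda_wf_\kappa(s_w)}{\ln\kappa}.$$

An admissible mixture has $\sum_w\lambda_wH(s_w)\ge H(s(R))$. By Jensen's inequality, it suffices to show that $f_\kappa$ is a convex increasing function of $H(s)$. This is a statement in the style of [22].

For $0<s<1/2$, the maximizing vector $(1-s-t,t,t,s-t)$ is proportional to $(1,\kappa e^{-u},\kappa e^{-u},e^{-2u})$ for some $u>0$. Put $g(u)=\ln\frac{\kappa e^u+1}{e^u+\kappa}$. Differentiation gives

$$H'(s)=u-g(u),\qquad \frac{df_\kappa}{dH}=\frac{2g(u)}{u-g(u)},\qquad g'(u)=\frac{\kappa^2-1}{\kappa^2+1+2\kappa\cosh u}.$$

Since $0<g'<1$, the number u decreases as s increases. Since g is concave and $g(0)=0$, the ratio $g(u)/u$ then increases. Hence $df_\kappa/dH$ is positive and increasing. ∎

Table 2 illustrates the lemma. At a fixed database size, the limit depends strongly on k.

| Anonymity level | $\lim\mathcal L_{\min}$ | $\lim\mathcal L_{\rm avg}$ |
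|---|---|---|
| $k=2$ | 0.35 | 0.49 |
| $k\to\infty$, $\ln k=o(d)$ | 0.62 | 0.62 |
| $k\sim\sqrt N$ | 0.80 | 0.80 |
| $k\sim N/d$ | 0.94 | 0.94 |

Table 2: Limiting Euclidean Loss for $N\sim2^{d/4}$ Uniform Binary Records

Finally, we give an explicit bound for the data distribution of [1].

**Lemma 11** *Let F be uniform on [0,1], let $p=2$, and let R and $\beta$ be finite. In both versions,*

$$G(R,\beta)\ge\frac{1+\sqrt{1-e^{-2\beta}}}{\pi e}\,e^{-2R}.$$

**Proof:** Put $r=\sqrt{1-e^{-2\beta}}$. Let Z and $Z'$ be jointly Gaussian standard variables with correlation $-r$, so that $I(Z;Z')=\beta$. Write $P_w$ as the distribution of $T(Z)$ with T nondecreasing. Let $Q_w$ be the distribution of $(T(Z),T(Z'))$. Its mutual information is at most $\beta$.

Put $v=E[ZT(Z)]$. The Cauchy–Schwarz inequality, applied to $T(Z)-T(Z')$ and $Z-Z'$, gives $c(Q_w)\ge2(1+r)v^2$. Talagrand's inequality [21] states that $E(T(Z)-Z)^2$ is at most twice the divergence of $T(Z)$ from Z. We apply it after scaling $T(Z)$ to have the differential entropy of Z. This gives $v\ge e^{-D(P_w\|F)}/\sqrt{2\pi e}$. Averaging over w and using Jensen's inequality completes the proof. ∎

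## 4 Conclusions and Summary

For bounded, independent and identically distributed attributes, we have determined the limiting loss of optimal k-anonymity at all growth rates of N and of $k=o(N)$. When the attribute distribution has no atoms, the total loss found in [1] occurs exactly for databases of subexponential size. For large groups, the rate of N/k limits how small a region a group can occupy, while the rate of k governs how far apart its extreme pairs lie within that region.

The results are first order limits, and our constructions are not claimed to be efficient. We have not treated correlated attributes, or the loss of the worst group in an anonymization.

## References

[1] C. C. Aggarwal. On k-Anonymity and the Curse of Dimensionality. *Proceedings of the VLDB Conference*, pp. 901–909, 2005.

[2] C. C. Aggarwal, P. S. Yu. A Condensation Approach to Privacy Preserving Data Mining. *Proceedings of the EDBT Conference*, pp. 183–199, 2004.

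[3] R. Ahlswede, I. Althöfer. The Asymptotic Behaviour of Diameters in the Average. *Journal of Combinatorial Theory B*, 61, 1994.

[4] R. Ahlswede, N. Cai, Z. Zhang. Diametric Theorems in Sequence Spaces. *Combinatorica*, 12, 1992.

[5] R. Ahlswede, L. H. Khachatrian. The Diametric Theorem in Hamming Spaces: Optimal Anticodes. *Advances in Applied Mathematics*, 20, 1998.

[6] R. Ahlswede, E.-H. Yang, Z. Zhang. Identification via Compressed Data. *IEEE Transactions on Information Theory*, 43, 1997.

[7] E. Arias-Castro, S. Bubeck, G. Lugosi. Detecting Positive Correlations in a Multivariate Sample. *Bernoulli*, 21, 2015.

[8] M. Axenovich, Y. Person, S. Puzynina. A Regularity Lemma and Twins in Words. *Journal of Combinatorial Theory A*, 120, 2013.

[9] A. Baernstein, B. A. Taylor. Spherical Rearrangements, Subharmonic Functions, and \*-Functions in n-Space. *Duke Mathematical Journal*, 43, 1976.

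[10] K. Beyer, J. Goldstein, R. Ramakrishnan, U. Shaft. When Is "Nearest Neighbor" Meaningful? *Proceedings of the ICDT Conference*, pp. 217–235, 1999.

[11] I. Csiszár, J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems.* Second edition, Cambridge University Press, 2011.

[12] L. Devroye, A. György, G. Lugosi, F. Udina. High-Dimensional Random Geometric Graphs and their Clique Number. *Electronic Journal of Probability*, 16, 2011.

[13] P. Erdős, C. Ko, R. Rado. Intersection Theorems for Systems of Finite Sets. *Quarterly Journal of Mathematics*, 12, 1961.

[14] C. Giannella. New Instability Results for High Dimensional Nearest Neighbor Search. *Information Processing Letters*, 109, 2009.

[15] J. Kahn. Asymptotically Good List-Colorings. *Journal of Combinatorial Theory A*, 73, 1996.

[16] D. J. Kleitman, K. J. Winston. On the Number of Graphs without 4-Cycles. *Discrete Mathematics*, 41, 1982.

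[17] V. Pestov. On the Geometry of Similarity Search: Dimensionality Curse and Concentration of Measure. *Information Processing Letters*, 73, 2000.

[18] N. Pippenger, J. Spencer. Asymptotic Behavior of the Chromatic Index for Hypergraphs. *Journal of Combinatorial Theory A*, 51, 1989.

[19] P. Raghavendra, N. Tan. Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies. *Proceedings of the ACM-SIAM SODA Conference*, 2012.

[20] P. Samarati, L. Sweeney. Protecting Privacy when Disclosing Information: k-Anonymity and its Enforcement through Generalization and Suppression. Technical report, SRI International, 1998.

[21] M. Talagrand. Transportation Cost for Gaussian and Other Product Measures. *Geometric and Functional Analysis*, 6, 1996.

[22] A. D. Wyner, J. Ziv. A Theorem on the Entropy of Certain Binary Sequences and Applications: Part I. *IEEE Transactions on Information Theory*, 19, 1973.

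[23] L. Yu. Exact Exponents for Concentration and Isoperimetry in Product Polish Spaces. arXiv:2205.07596, 2022.

[24] L. Yu. Strong Brascamp–Lieb Inequalities. arXiv preprint, 2021.
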